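\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\CR}{\textsc{Cr}}
\newcommand{\LRU}{\textsc{LRU}\xspace}
\newcommand{\LLRU}{\textsc{LLRU}\xspace}
\newcommand{\GLRU}{\textsc{GLRU}\xspace}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{Tight Bounds for Layered Paging\\ in Mixture-of-Experts LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Layered Paging}
\institute{}
\maketitle

\begin{abstract}
A Mixture-of-Experts language model activates a few experts in each of its $\ell$ layers, and a device that can store only $k$ experts must decide online which ones to keep. Angelopoulos, Marchal, Obrecht and Simon formalized this task as \emph{layered paging}. For one active expert per layer, they placed the best deterministic competitive ratio between $k-\ell+1$ and $k$, and they proposed a variant of LRU called LLRU.

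We determine exactly when their lower bound can be improved, for any number $r$ of active experts per layer. If $k\geq r\ell+2$, the optimal deterministic ratio is exactly $k-r\ell+1$, and a new algorithm attains it. The threshold is sharp: for $k=r\ell+1$ the formula gives $2$, whereas we prove a lower bound of $7/3$ for $\ell\geq3$. For $k\leq r\ell$ we prove a lower bound of $1+k/(r\ell)-o(1)$ as the number of layers grows. It also holds for randomized algorithms, for which it is tight. Last, we construct inputs on which LLRU has ratio $k+\ell-1$, and we show that this is its worst case. Thus LLRU does not keep the guarantee of LRU.
\end{abstract}

\section{Introduction}

Large Language Models (LLMs) are often too large for the fast memory of the device that runs them. The Mixture-of-Experts (MoE) architecture eases this difficulty by using only a small part of the weights at a time. The model has $\ell$ layers with $n$ \emph{experts} each. It produces a token by visiting the layers in order and activating $r$ experts in each of them. For instance, Mixtral has $\ell=32$, $n=8$ and $r=2$. A device can therefore keep $k$ experts in a cache and fetch the others when they are activated~\cite{EM23}.

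Angelopoulos, Marchal, Obrecht and Simon~\cite{AMOS25} introduced \emph{layered paging} to study the resulting online problem, in the case $r=1$. It differs from standard paging in that the layer of every future request is known in advance. They proved that no deterministic algorithm has a competitive ratio below $k-\ell+1$, and that the Least-Recently-Used policy (\LRU) has ratio exactly $k$ when $\ell$ divides $k+1$. They also proposed a layer-aware policy, \LLRU, which improves on \LRU in their simulations.

These results leave open whether the order of the layers helps a deterministic algorithm at all in the worst case, since no ratio below $k$ was known. Moreover, the lower bound is trivial when $k\leq\ell$. Closing the gaps between the bounds and treating several experts per layer are both listed as open problems in~\cite{AMOS25}. We therefore ask:

\emph{How far can the lower bound $k-\ell+1$ be raised, and which policies turn the order of the layers into a better worst-case guarantee?}

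\subsection{Contribution}

Let $W=r\ell$ be the number of experts used for one token. Section~\ref{sec:model} defines the problem for general $r$, and Table~\ref{tab} summarizes our bounds.

In Section~\ref{sec:det} we show that the optimal deterministic ratio is exactly $k-W+1$ whenever $k\geq W+2$ and the model does not fit in the cache. In this range the lower bound of~\cite{AMOS25} cannot be improved at all, and the upper bound improves by $\ell-1$. We then show that the range is best possible. A construction on three layers forces a ratio of $7/3$ for $k=W+1$, where our algorithm achieves $5/2$.

In Section~\ref{sec:rand} we consider caches of size $k\leq W$. We prove that the optimal randomized ratio tends to $1+\alpha$ when $k/W$ tends to $\alpha$ and the number of layers grows. For $k=W$, the optimal deterministic and randomized ratios both tend to $2$.

In Section~\ref{sec:llru} we analyze \LLRU. The conclusion of~\cite{AMOS25} states, without proof, that it retains the worst-case guarantees of \LRU. We show that this is true only up to an additive term $\ell-1$. For $r=1$, $k=n\ell-1$, $n\geq4$ and $\ell\geq2$, the exact ratios of the best deterministic algorithm, of \LRU and of \LLRU are respectively
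\[
k-\ell+1,\qquad k,\qquad k+\ell-1 .
\]

\begin{table}[t]
\centering
\caption{Bounds on the competitive ratio, with $W=r\ell$. The theorems state the conditions on the parameters. The first lower bound is from~\cite{AMOS25} for $r=1$.}
\label{tab}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{llccc}
\hline
Algorithms & Cache size & Lower bound & Upper bound & Theorem\\
\hline
deterministic & $k\geq W+2$ & $k-W+1$ & $k-W+1$ & \ref{thm:main}\\
deterministic & $k=W+1$ & $7/3$ & $5/2$ & \ref{thm:main}, \ref{thm:threshold}\\
deterministic & $k\leq W$ & $1+k/W-o(1)$ & $2$ & \ref{thm:small}, \ref{thm:smallub}\\
randomized & $k\leq W$ & $1+k/W-o(1)$ & $1+k/W$ & \ref{thm:small}, \ref{thm:smallub}\\
\LLRU ($r=1$) & $k=n\ell-1$ & $k+\ell-1$ & $k+\ell-1$ & \ref{thm:llru}\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

For standard paging, the optimal ratio is $k$ for deterministic algorithms~\cite{ST85} and the harmonic number $H_k$ for randomized ones~\cite{FKL91,MS91}. Belady's rule is optimal offline~\cite{Bel66}. The misses of an optimal solution, and the caches that such a solution may currently hold, can be tracked online~\cite{MS91,KP00}. Moruz and Negoescu~\cite{MN12} studied the class of online algorithms that always hold one of these caches. Our algorithm borrows this idea, and the alarms and admissible caches of Section~\ref{sec:det} restate it in terms of numbers of distinct pages. The new ingredients are the choice among admissible evictions and its analysis. For $r=1$, layered paging is also a special case of paging on a directed access graph~\cite{BIRS95}.

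Ratios in which a parameter is subtracted from the cache size appear in several other models. Albers~\cite{Alb97} obtained one for paging with strong lookahead, where future requests are revealed. Qin and Etesami~\cite{QE20} considered requests for arbitrary sets of $l$ pages, with unit cost per unsuccessful request. They proved a lower bound of $k-l+1$ and an upper bound of $k$. Wu, Silwal and Zhang~\cite{WSZ26} proved bounds of this type for \LRU on prefix trees in LLM serving. In the last two models, the subtracted term counts pages that every algorithm must hold simultaneously. In layered paging only $r$ of the $W$ pages of a token are needed at once, so an offline algorithm may evict the others. Our lower bounds for $k\leq W+1$ exploit this freedom, and our upper bound has to withstand it.

Recent experimental studies of expert caching include~\cite{HJSC26,Zha26}. In particular, Zhang~\cite{Zha26} reports that splitting a request for several experts into single requests can reverse the ranking of policies. This is a reason to analyze $r\geq2$ directly.

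\section{Layered Paging with Several Experts per Layer}
\label{sec:model}

Each expert is a \emph{page}. The pages form $\ell$ disjoint layers $L_1,\dots,L_\ell$ of size $n$. An input is a sequence $\sigma=\sigma_1,\sigma_2,\dots$ in which $\sigma_t$ is a set of exactly $r$ pages of the layer $L_j$ with $j\equiv t\pmod\ell$. We set $\sigma_t=\emptyset$ for $t\leq0$. A \emph{round} is a block of $\ell$ consecutive steps that starts in $L_1$.

The cache is initially empty. At the end of step $t$ it must contain $\sigma_t$ and have at most $k$ pages. Loading a page is called a \emph{miss} and costs $1$. For $r=1$ this is the problem of~\cite{AMOS25}. Throughout, we assume that $r\leq k<n\ell$, and we write
\[
W=r\ell,\qquad s=k-W .
\]
Any $\ell$ consecutive steps request exactly $W$ distinct pages.

\begin{definition}[Competitive Ratio]
Let $A(\sigma)$ be the cost of an online algorithm $A$ on $\sigma$, and let $\OPT(\sigma)$ be the optimal offline cost. We call $A$ $\rho$-competitive if $\mathbb E[A(\sigma)]-\rho\cdot\OPT(\sigma)$ is bounded above over all finite inputs $\sigma$. The infimum of such $\rho$ is $\CR(A)$.
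\end{definition}

For given $k,\ell,n,r$, let $\rdet$ and $\rrand$ be the infimum of $\CR(A)$ over deterministic and over randomized algorithms.

A \emph{demand} algorithm loads a page only when it is requested, and evicts only to make room. Any algorithm can be simulated by a demand algorithm at no extra cost, by evicting only pages that the simulated algorithm does not hold. We use this standard fact for \OPT and for the online algorithms in our lower bounds.

\section{Competitive Analysis}

\subsection{Deterministic Algorithms}
\label{sec:det}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
If $k\geq W+2$, then $\rdet=k-W+1$. If $k=W+1$, then $\rdet\leq5/2$.
\end{theorem}

We first explain the idea for $r=1$. Between two misses of \OPT at most $k$ distinct pages are requested, and \LRU may miss on all of them. To save $\ell-1$ misses, an algorithm should get through the $\ell-1$ steps after a miss of \OPT for free. It can try to do so by evicting the page that was requested one round earlier, since that page cannot be requested during the next $\ell-1$ steps. Doing this at every miss amounts to a fixed partition of the cache, which has an unbounded ratio in general~\cite[Theorem~1]{AMOS25}. We allow such an eviction only when a recent miss of \OPT pays for it. The main difficulty is that \OPT may miss several times within $\ell$ steps.

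\paragraph{The algorithm.}
For $a\leq x$, let $P(a,x)=\sigma_a\cup\dots\cup\sigma_x$.

\begin{definition}
Define $\nu_1,\nu_2,\dots$ inductively, writing $N(a,x)=\nu_{a+1}+\dots+\nu_x$. The number $\nu_x$ is the least nonnegative integer such that
\begin{equation}\label{eq:slack}
g(a,x):=k+N(a,x)-|P(a,x)|\geq0\qquad\text{for all }1\leq a\leq x .
\end{equation}
We say that $\nu_x$ \emph{alarms} occur at step $x$. A set $C$ of pages is \emph{admissible} at step $x$ if
\begin{equation}\label{eq:adm}
|P(a,x)\setminus C|\leq N(a,x)\qquad\text{for all }1\leq a\leq x .
\end{equation}
The pages of $\sigma_{x-\ell}\setminus\sigma_x$ are \emph{released} at step $x$.
\end{definition}

The algorithm \emph{Guarded} \LRU (\GLRU) computes its cache $C_x$ at step $x$ as follows. It sets $C=C_{x-1}\cup\sigma_x$, and repeats the following while $|C|>k$.
\begin{enumerate}
\item If $C$ contains a page $q$ released at step $x$ such that $C\setminus\{q\}$ is admissible at step $x$, it evicts $q$. We call this a \emph{local} eviction.
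\item Otherwise, it evicts a least recently used page of $C$. We call this an \emph{LRU} eviction.
\end{enumerate}
The final set is $C_x$. In \eqref{eq:slack} and \eqref{eq:adm} it suffices to check the steps $a$ at which some page was last requested. The algorithm therefore needs only the recency order of the pages and, for each page, the number of alarms since its last request.

\begin{lemma}\label{lem:opt}
The total number of alarms is at most $\OPT(\sigma)$.
\end{lemma}

\begin{proof}
We show by induction on $x$ that \OPT pays at least $\nu_1+\dots+\nu_x$ in the first $x$ steps. The case $\nu_x=0$ is immediate. If $\nu_x>0$, minimality gives a step $a<x$ with $N(a,x)=|P(a,x)|-k$. Each page of $P(a,x)$ is in the cache of \OPT at the end of step $a$, or is loaded during $(a,x]$. So \OPT pays at least $N(a,x)$ during $(a,x]$, and we apply the induction hypothesis to $a$. \qed
\end{proof}

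For the rest of the analysis of \GLRU we assume that $k\geq W$.

\begin{lemma}\label{lem:inv}
At every step $x$ the following hold.
\begin{enumerate}
\item[(i)] The set $C$ is admissible before and after each eviction.
\item[(ii)] $P(x-\ell+1,x)\subseteq C_x$.
\item[(iii)] Before each eviction, $C$ contains a page released at step $x$.
\item[(iv)] There are at least $\nu_x$ evictions, and the first $\nu_x$ of them are local.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $x$. The initial set $C=C_{x-1}\cup\sigma_x$ satisfies
\begin{equation}\label{eq:spare}
|P(a,x)\setminus C|\leq|P(a,x-1)\setminus C_{x-1}|\leq N(a,x)-\nu_x\qquad\text{for all }a<x .
\end{equation}
It also contains $\sigma_x$, so it is admissible.

(i) Local evictions preserve admissibility by definition. Consider an LRU eviction of a page $q$. Condition \eqref{eq:adm} for $a$ is affected only if $q\in P(a,x)$. In that case $C\subseteq P(a,x)$, because $q$ is least recently used. At least $k$ pages remain in $C$, so at most $|P(a,x)|-k\leq N(a,x)$ pages of $P(a,x)$ are absent.

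(ii) The initial set contains $P(x-\ell+1,x)$ by induction. No released page lies in $P(x-\ell+1,x)$. Nor does a least recently used page of a set with more than $k\geq W$ pages.

(iii) There is no eviction for $x\leq\ell$. For $x>\ell$, (ii) gives $\sigma_{x-\ell}\subseteq C_{x-1}$. Hence all released pages are initially in $C$, and at most $|\sigma_x\setminus\sigma_{x-\ell}|=|\sigma_{x-\ell}\setminus\sigma_x|$ pages are loaded. So there are at most as many evictions as released pages.

(iv) If $\nu_x>0$, take $a<x$ with $|P(a,x)|=k+N(a,x)$. By \eqref{eq:spare}, the initial set has at least $k+\nu_x$ pages. Also by \eqref{eq:spare}, it stays admissible when up to $\nu_x$ released pages are removed. The claim now follows from (iii). \qed
\end{proof}

\paragraph{Periods.}
List the steps of the alarms, with multiplicity, as $t_1\leq\dots\leq t_M$, and set $t_j=\infty$ for $j>M$. If $M=0$, at most $k$ pages are ever requested and \GLRU pays at most $k$. So assume that $M\geq1$. We continue the input forever by setting $\sigma_x=\sigma_{x-\ell}$. By parts (ii) and (iv) of Lemma~\ref{lem:inv}, this adds no miss and no alarm.

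Let $f_x$ be the number of misses of \GLRU at step $x$. For $1\leq i\leq M$, define
\[
J_i=[t_i+\ell,\;t_{i+1}+\ell),\qquad
e_i=\sum_{x\in J_i}(f_x-\nu_x),\qquad
w_i=|\{j>i: t_j<t_i+\ell\}| .
\]
The \emph{period} $J_i$ may be empty. \GLRU pays at most $k$ before step $t_1$, and at most $W$ during $[t_1,t_1+\ell)$. Therefore
\begin{equation}\label{eq:total}
\GLRU(\sigma)\leq k+W+M+\sum_{i=1}^M e_i .
\end{equation}
Our goal is to show that $e_i$ is at most $s$ on average when $s\geq2$.

\begin{lemma}\label{lem:budget}
For every $i\leq M$ and every $y$ with $t_i+\ell-1\leq y<\max\{t_{i+1}+\ell,\;t_i+2\ell\}$,
\[
\sum_{x=t_i+\ell}^{y}(f_x-\nu_x)\leq s+w_i-g(t_i,y).
\]
\end{lemma}

\begin{proof}
We claim that a page $q$ loaded at a step $x\in[t_i+\ell,y]$ is not in $P(t_i,x-1)$. The claim gives $|P(t_i,x)|\geq|P(t_i,x-1)|+f_x$, that is,
\[
f_x-\nu_x\leq g(t_i,x-1)-g(t_i,x).
\]
The lemma follows by summing, since $g(t_i,t_i+\ell-1)\leq k+w_i-W=s+w_i$.

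Suppose that the claim fails, and let $\tau\geq t_i$ be the last step before $x$ that requests $q$. We have $\tau\equiv x\pmod\ell$, and $\tau\neq x-\ell$ by Lemma~\ref{lem:inv}(ii). Thus $x\geq\tau+2\ell\geq t_i+2\ell$, and the bound on $y$ implies that $x-\ell<t_{i+1}$. Consequently,
\begin{equation}\label{eq:quiet}
\text{no alarm occurs in }(\tau,x-\ell].
\end{equation}
The page $q$ was evicted at some step $u$ with $\tau<u<x$. Let $C$ be the set just before this eviction. Both $C$ and $C\setminus\{q\}$ are admissible at step $u$.

If the eviction was local, then $u=\tau+\ell\leq x-\ell$. So $N(\tau,u)=0$ by \eqref{eq:quiet}. Since $q\in P(\tau,u)$, the set $C\setminus\{q\}$ is not admissible, a contradiction.

Otherwise, by Lemma~\ref{lem:inv}(iii), $C$ contains a page $q'$ released at step $u$, and $C\setminus\{q'\}$ is not admissible. So there is a step $a$ with
\[
q'\in P(a,u)\qquad\text{and}\qquad|P(a,u)\setminus C|=N(a,u).
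\]
The first relation gives $a\leq u-\ell<x-\ell$. The second gives $q\notin P(a,u)$, because $C\setminus\{q\}$ is admissible. Hence $\tau<a$, and $N(\tau,u)=N(a,u)$ by \eqref{eq:quiet}. Now $P(\tau,u)$ contains $P(a,u)$ as well as $q$. So it has at least $N(\tau,u)+1$ pages outside $C\setminus\{q\}$, again a contradiction. \qed
\end{proof}

Lemma~\ref{lem:budget} is sufficient when $w_i=0$. It is also sufficient when $w_i\geq2$, because it then covers $w_i$ periods at once. When $w_i=1$ it allows one miss too many. The next lemma recovers this miss in the following period. Call an index $i\in\{2,\dots,M\}$ \emph{settled} if
\[
t_{i+1}\geq t_{i-1}+\ell\qquad\text{and}\qquad g(t_{i-1},\,t_i+\ell-1)=0 .
\]

\begin{lemma}\label{lem:settled}
If $i$ is settled and $w_i\geq1$, then $e_i\leq1$.
\end{lemma}

\begin{proof}
We may assume that $t_i<t_{i+1}$, since otherwise $J_i$ is empty. Let $u=t_{i-1}$, $x_0=t_i+\ell-1$ and $x_1=t_{i+1}+\ell-1$, so that $J_i=(x_0,x_1]$. The hypotheses give $u+\ell\leq t_{i+1}<t_i+\ell$. Hence $u<t_i$, the period $J_i$ has fewer than $\ell$ steps, and $N(u,x_0)=w_i+1$.

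Since $g(u,x_0)=0$, the set $P(u,x_0)$ has $k+w_i+1$ pages. By admissibility, $C_{x_0}\subseteq P(u,x_0)$, and exactly $w_i+1$ pages of $P(u,x_0)$ are absent from $C_{x_0}$.

By Lemma~\ref{lem:inv}(iv), the alarms $t_{i+1},\dots,t_{i+w_i}$ come with $w_i$ local evictions during $[t_{i+1},x_0]$. Let $B$ be the set of pages removed by these evictions. A page evicted locally at such a step $t$ was last requested at step $t-\ell\in[u,t_i)$. Its layer does not return before step $t+\ell>x_1$. So $|B|=w_i$, the pages of $B$ stay out of the cache during $[x_0,x_1]$, and
\[
B\subseteq P(u,x_0)\setminus P(t_i,x_1).
\]

We show that every eviction during $J_i$ is local. Consider the set $C$ before an eviction at a step $x\in J_i$. Let $q\in C$ be a released page, and let $C'=C\setminus\{q\}$. Then $C'\subseteq P(u,x)$ and $|C'|\geq k$. We check \eqref{eq:adm} for $C'$.
\begin{itemize}
\item If $a\leq u$, then $|P(a,x)\setminus C'|\leq|P(a,x)|-k\leq N(a,x)$.
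\item If $u<a<t_i$, then $N(a,x)=N(u,x)$ and $P(a,x)\subseteq P(u,x)$. The condition follows from the case $a=u$.
\item If $t_i\leq a\leq x-\ell$, then $a<t_{i+1}$, so $N(a,x)=N(u,x)-1$. Moreover $P(a,x)\subseteq P(u,x)\setminus B$. The condition follows from the case $a=u$, because $B$ is a nonempty subset of $P(u,x)\setminus C'$.
\item If $a>x-\ell$, then $q\notin P(a,x)$, and we use the admissibility of $C$.
\end{itemize}

Since $J_i$ has fewer than $\ell$ steps, no page evicted during $J_i$ is requested again during $J_i$. So the pages loaded during $J_i$ are distinct and lie outside $C_{x_0}\cup B$. At most one of them belongs to $P(u,x_0)$. The number of the others is at most
\[
|P(u,x_1)|-|P(u,x_0)|\leq N(u,x_1)-N(u,x_0)=\sum_{x\in J_i}\nu_x ,
\]
where we used $g(u,x_1)\geq0=g(u,x_0)$. Hence $e_i\leq1$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
\emph{Upper bounds.} Let $\lambda=1$ if $s\geq2$, and $\lambda=1/2$ if $s=1$. Let $c=s+1-\lambda$. In both cases,
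\[
c\geq s,\qquad c\geq1+\lambda,\qquad cw\geq s+w\quad\text{for all }w\geq2 .
\]
Set $\phi_i=0$ if $i$ is settled or $i=M+1$, and $\phi_i=1$ otherwise. We claim that for each $i\leq M$ there is an index $j$ with $i<j\leq M+1$ such that
\begin{equation}\label{eq:step}
e_i+\dots+e_{j-1}+\lambda(\phi_j-\phi_i)\leq c\,(j-i).
\end{equation}

\emph{Case 1: $i$ is settled and $w_i\geq1$.} Take $j=i+1$. By Lemma~\ref{lem:settled}, the left side of \eqref{eq:step} is at most $1+\lambda\leq c$.

\emph{Case 2: $i$ is not settled and $w_i\geq2$.} Take $j=i+w_i$. Since $t_j<t_i+\ell$, Lemma~\ref{lem:budget} applies with $y=t_j+\ell-1$. As $\phi_i=1$, the left side is at most $s+w_i\leq cw_i$.

\emph{Case 3: $w_i=0$, or $w_i=1$ and $i$ is not settled.} Take $j=i+1$. We first show that
\[
e_i+\phi_{i+1}\leq s+w_i .
\]
For $i=M$ this is Lemma~\ref{lem:budget} with $y$ large. For $i<M$, apply that lemma with $y=t_{i+1}+\ell-1$. If $g(t_i,y)\geq1$, the inequality follows. If $g(t_i,y)=0$, then $i+1$ is settled, because $w_i\leq1$ implies $t_{i+2}\geq t_i+\ell$. So $\phi_{i+1}=0$, and the inequality follows again. The left side of \eqref{eq:step} is thus at most $s\leq c$ if $w_i=0$, and at most $s+1-\lambda=c$ if $w_i=1$.

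Applying \eqref{eq:step} repeatedly from $i=1$ gives $\sum_i e_i\leq cM+1$. By \eqref{eq:total} and Lemma~\ref{lem:opt},
\[
\GLRU(\sigma)\leq(c+1)\,\OPT(\sigma)+k+W+1 .
\]
Here $c+1=k-W+1$ if $s\geq2$, and $c+1=5/2$ if $s=1$.

\emph{Lower bound.} The argument of~\cite[Theorem~2]{AMOS25} extends directly, and we include it for completeness. Fix a set $U$ of $k+1$ pages with at least $r$ pages in each layer, and start with any round inside $U$. Before each later round, choose a page $p\in U$ that is absent from the online cache. Repeat the previous round, substituting $p$ for one page of its layer if $p$ does not already occur. The online algorithm pays at least $1$ per round. Any $s+1$ consecutive rounds request at most $W+s=k$ pages. So an offline algorithm that holds all of $U$ except one page pays at most $1$ per block of $s+1$ rounds, after filling its cache. Hence $\rdet\geq s+1$. \qed
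\end{proof}

The proof uses $s\geq2$ in Cases 1 and 2. The next theorem shows that this condition is necessary.

\begin{theorem}\label{thm:threshold}
Let $\ell\geq3$ and $n\geq r+2$. Then $\rdet\geq7/3$ if $k=W+1$, and $\rdet\geq3/2$ if $k=W$. Consequently, $\rdet=k-W+1$ if and only if $k\geq W+2$.
\end{theorem}

\begin{proof}
Let $A$ be a deterministic demand algorithm with a finite ratio. A \emph{base} is a set with exactly $r$ pages in each layer. Suppose that a set $X$ contains a base and has at most $k$ pages. We can then request only pages of $X$, each of them again and again. The optimal cost stays bounded, so $A$ eventually holds all of $X$. We call this \emph{forcing} $X$. It is free for an offline algorithm that holds $X$.

We build the input and an offline solution in stages. At the start of each stage, both algorithms hold the same set of $k$ pages, which contains a base. The first such set is obtained by forcing. Each stage costs the offline solution at least $1$, so it suffices to bound the ratio of the two costs within a stage.

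\emph{The case $k=W+1$.} Every stage ends with the following \emph{finishing move}. Suppose that $X$ is a base and that $p,q\notin X$ are distinct pages. Suppose also that the offline algorithm can serve the stage so far, at the same cost, so as to hold either $X\cup\{p\}$ or $X\cup\{q\}$. Force $X$. Now $A$ lacks one of the two pages, say $p$, and we force $X\cup\{p\}$. The move is free for the offline algorithm. It costs $A$ at least $1$, and at least $2$ if $A$ lacked a page of $X$ when the move began.

At the start of a stage, one layer has $r+1$ cached pages. Rename the layers cyclically so that it is $L_2$, and request cached pages until the next layer is $L_1$. Write the common cache as $K\cup\{a_1,a_2,z,a_3\}$, where $a_j\in L_j$ and $z\in L_2$. For $j=1,2,3$, choose a page $b_j\in L_j$ outside the cache.

Until the finishing move, a request to $L_j$ consists of $K\cap L_j$ and, if $j\leq3$, one more page. We omit $K$ when writing requests, caches and bases. We request a prefix of
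\[
b_1,\ a_2,\ b_3;\qquad a_1,\ b_2,\ a_3;\qquad b_1 ,
\]
where each semicolon stands for the requests to $L_4,\dots,L_\ell$.

\begin{enumerate}
\item Request $b_1$, on which $A$ misses. At cost $1$, the offline algorithm can hold $b_1,a_3$ and any two of $a_1,a_2,z$. Suppose that the cache of $A$ is not $\{b_1,a_2,z,a_3\}$. Then $A$ lacks a page of one of the bases $\{b_1,a_2,a_3\}$ and $\{b_1,z,a_3\}$. Finish with that base, taking for $p,q$ the other two of $a_1,a_2,z$. The stage costs $A$ at least $3$, against $1$.

\item Otherwise, request $a_2,b_3;a_1$. Now $A$ has also missed on $b_3$ and $a_1$. At total cost $2$, the offline algorithm can hold $a_1,b_3$ and any two of $b_1,a_2,z$: it evicts $a_3$ to load $b_1$, and any one of $b_1,a_2,z$ to load $b_3$. Suppose that the cache of $A$ is not $\{a_1,a_2,z,b_3\}$. Then $A$ lacks a page of one of the bases $\{a_1,a_2,b_3\}$ and $\{a_1,z,b_3\}$. Finish with that base, taking for $p,q$ the other two of $b_1,a_2,z$. The stage costs $A$ at least $5$, against $2$.

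\item Otherwise, request $b_2,a_3;b_1$. All three are misses for $A$, which has now paid at least $6$. The offline algorithm evicts $z$ to load $b_1$, then $a_2$ to load $b_3$, and then either $a_1$ or $b_3$ to load $b_2$. It has no other miss. Finish with the base $\{b_1,b_2,a_3\}$ and $\{p,q\}=\{a_1,b_3\}$. The stage costs $A$ at least $7$, against $3$.
\end{enumerate}
In each case the ratio is at least $7/3$.

\emph{The case $k=W$.} The common cache is a base $X$, and we wait until the next layer is $L_1$. For $j=1,2$, choose $a_j\in X\cap L_j$ and $b_j\in L_j\setminus X$, and let $X_j$ be $X$ with $a_j$ replaced by $b_j$. Request $X_1\cap L_1$. If $A$ does not evict $a_1$, force $X_1$. The stage then costs $A$ at least $2$, against $1$. If $A$ evicts $a_1$, request $X_2\cap L_2$ and force $X_2$. Then $A$ misses on $b_1$, $b_2$ and $a_1$. The offline algorithm pays $2$, by evicting first $a_2$ and then $b_1$. So the ratio is at least $3/2$.

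The last assertion follows from these two bounds, from Theorem~\ref{thm:main}, and from $\rdet\geq1>k-W+1$ for $k<W$. \qed
\end{proof}

\subsection{Randomized Algorithms}
\label{sec:rand}

We now consider caches that hold at most the pages of one token. The randomized lower bound of~\cite[Theorem~4]{AMOS25} is proved for $k=n\ell-1$ and does not cover this range.

\begin{theorem}\label{thm:small}
Fix $r$, $\alpha\in(0,1]$ and $n\geq r\cdot\max\{2,\lceil1/\alpha\rceil\}$. If $\ell\to\infty$ with $k\leq W$ and $k/W\to\alpha$, then $\rrand\to1+\alpha$.
\end{theorem}

Since $\rdet\geq\rrand$, this is also a lower bound for deterministic algorithms. We begin with the upper bounds. Together with Theorem~\ref{thm:small}, they show that both ratios tend to $2$ for $k=W$, so randomization gives no asymptotic advantage at that size.

\begin{theorem}\label{thm:smallub}
Let $\ell\geq2$, $k\leq W$ and $\gamma=\frac{k-r}{W-r}$. Then $\rrand\leq1+\gamma\leq1+k/W$, and $\rdet\leq2$.
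\end{theorem}

\begin{proof}
An \emph{access} is a pair $(q,t)$ with $q\in\sigma_t$. It is a \emph{repeat} if $q\in\sigma_{t-\ell}$. Fix an order on the pages, and give the $j$th access of step $t$ the label $(t\bmod(\ell-1),\,j)$. There are $W-r$ labels, and any $\ell-1$ consecutive steps use each label once. Choose a set $S$ of $k-r$ labels. At the end of step $x$, the algorithm holds $\sigma_x$ and the pages accessed during $(x-\ell,x)$ with a label in $S$. These are at most $k$ pages, and only requested pages are ever loaded. A repeat $(q,t)$ is a hit whenever the label of $(q,t-\ell)$ is in $S$.

Consider an input with $T$ steps, $Q=rT$ accesses and $R$ repeats. Let \OPT have $h_1\leq R$ hits on repeats and $h_2$ other hits, so that $\OPT(\sigma)=Q-h_1-h_2$. Before a hit of the first kind, the page stays in the cache for $\ell-1$ steps without being requested. Before a hit of the second kind, it does so for at least $2\ell-1$ steps. At each step there is room for $k-r$ such pages. Hence $(\ell-1)h_1+(2\ell-1)h_2\leq(k-r)T$, which implies
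\[
h_1+2h_2\leq\gamma Q .
\]
If $S$ is uniformly random, the expected cost is at most $Q-\gamma R$. Since $\gamma\leq1$,
\[
(1+\gamma)\,\OPT(\sigma)=Q-\gamma h_1+\bigl(\gamma Q-h_1-(1+\gamma)h_2\bigr)\geq Q-\gamma R .
\]
If $S$ is fixed, at most $(1-\gamma)Q+W$ accesses have a label outside $S$. The cost is then at most
\[
(Q-R)+(1-\gamma)Q+W\leq2Q-h_1-(h_1+2h_2)+W=2\,\OPT(\sigma)+W .
\]
This proves both bounds. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:small}]
It remains to prove the lower bound. Set
\[
(m,p,d,\theta)=
\begin{cases}
(\lceil1/\alpha\rceil,\ \alpha,\ 1,\ \alpha)&\text{if }\alpha<1,\\
(2,\ 1/2,\ 2,\ 3/4)&\text{if }\alpha=1 .
\end{cases}
\]
In each layer choose $r$ disjoint \emph{groups} of $m$ pages. Each of the $W$ groups supplies one page per round, independently of the other groups. Its first page is arbitrary. Afterwards it repeats its previous page with probability $p$, and otherwise picks one of its other $m-1$ pages uniformly. A requested page is then requested again within $d$ rounds with probability $\theta$.

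\emph{Online cost.} Since $p\geq1/m$, each page occurs in a round with probability at most $p$, conditionally on the earlier rounds. During a round, a demand algorithm can hit only on pages that it held at the start of the round. So its expected cost per round is at least $W-pk$.

\emph{Offline cost.} Fix $\varepsilon\in(0,1)$. Call an access $(q,t)$ \emph{selected} if $q$ is requested again within $d$ rounds and an independent coin of bias $1-\varepsilon$ succeeds. A selected access \emph{spans} the steps strictly between $t$ and the next request for $q$. We \emph{accept} it if at most $k-r$ selected accesses span step $t+1$. The offline algorithm keeps the page of each accepted access until its next request.

This is feasible. Among the accepted accesses that span a given step, take a latest one, $(q,t)$. All of them span step $t+1$, so there are at most $k-r$.

A group has at most $d\leq2$ selected accesses spanning a given step, and their expected number is at most $(1-\varepsilon)\alpha$. For $d=1$, this is because only the latest earlier access of the group can span the step. For $d=2$, the latest earlier access spans it with probability at most $\frac34(1-\varepsilon)$. The access before that one spans it only if its page returns after exactly two rounds, and so with probability at most $\frac14(1-\varepsilon)$.

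Now condition on $(q,t)$ being selected. The other groups are independent of this event and of each other. The number of their selected accesses spanning step $t+1$ has mean at most $(1-\varepsilon)\alpha W$ and variance at most $W$. For large $\ell$ we have $k-r-2\geq(1-\varepsilon/2)\alpha W$. By Chebyshev's inequality, $(q,t)$ fails to be accepted with probability at most $\delta=4/(\varepsilon^2\alpha^2W)$.

Each accepted access yields a hit within $d$ rounds. So the expected optimal cost of the first $T$ rounds is at most $TW\bigl(1-(1-\varepsilon)(1-\delta)\theta\bigr)+dW$. Averaging the competitive inequality over the input and letting $T\to\infty$, we obtain
\[
\rrand\geq\frac{1-pk/W}{1-(1-\varepsilon)(1-\delta)\theta}.
\]
Let $\ell\to\infty$ and then $\varepsilon\to0$. The right side tends to $(1-\alpha^2)/(1-\alpha)=1+\alpha$ if $\alpha<1$, and to $(1/2)/(1/4)=2$ if $\alpha=1$. \qed
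\end{proof}

\section{The Worst Case of the Layered \LRU Algorithm}
\label{sec:llru}

In this section $r=1$. We recall the policy \LLRU of~\cite[Section~4]{AMOS25}. Let $\tau(p)$ be the last step at which a cached page $p$ was requested. On a miss at step $x$ with a full cache, \LLRU considers the pages that maximize $\lfloor(x-\tau(p))/\ell\rfloor$. Among them, it evicts the one whose layer will be visited latest. We follow~\cite[Figure~3]{AMOS25}, in which the current layer counts as $\ell$ steps away. The remark after the proof covers the reading in which it is $0$ steps away.

The rule has the following equivalent form. Let $o$ be the smallest value of $\tau$ in the cache, and let $u$ be the integer in $[o,o+\ell)$ with $u\equiv x\pmod\ell$. The pages under consideration are those with $\tau(p)\leq u$, and
\begin{equation}\label{eq:rule}
\text{\LLRU evicts the cached page with the largest }\tau(p)\leq u .
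\end{equation}

\begin{theorem}\label{thm:llru}
For all $k$ and $\ell$, we have $\CR(\LLRU)\leq k+\ell-1$. Equality holds whenever $\ell\geq2$, $\ell$ divides $k+1$, and $k+1\geq4\ell$.
\end{theorem}

For these parameters $\CR(\LRU)=k$, by~\cite{ST85} and~\cite[Theorem~3]{AMOS25}. For example, if $\ell=32$ and $k=127$, the ratios of \GLRU, \LRU and \LLRU are $96$, $127$ and $158$. The construction first spreads out the last requests of most pages, so that \LLRU behaves like \LRU. It then uses the tie-breaking rule to make \LLRU evict $\ell-1$ pages a second time.

\begin{proof}
\emph{Upper bound.} Split the input into phases, each starting at a miss of \OPT. A phase requests at most $k$ distinct pages. Consider an eviction by \LLRU in a phase that starts at step $t$. The cache is full and lacks a page of the phase, so it holds a page that the phase never requests. Thus $o\leq t-1$, and the evicted page was last requested at a step at most $t+\ell-2$. It follows that each miss in the phase is either the first request for its page in the phase, or the next request for a page requested during $[t,t+\ell-2]$. There are at most $k+\ell-1$ such requests.

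\emph{Lower bound.} We use $k+1$ pages, with the same number in each layer. The input consists of stages. At the start of each stage, \LLRU and the offline algorithm hold the same $k$ pages, which is initially arranged by requesting $k$ of the pages. Call the absent page $z_0$. Name the others $z_1,\dots,z_k$ so that consecutive pages lie in cyclically consecutive layers. Let $h=k-\ell-2$. Then $h\geq2\ell-2$ and $h\equiv-3\pmod\ell$.

The first part of the stage consists of hits. Request $z_1,\dots,z_{h+1}$ in this order, $\ell+1$ steps apart, and fill the other steps with the pages $z_{k-\ell+1},\dots,z_k$, one of which lies in each layer. Immediately after $z_{h+1}$, request $z_{h+2},\dots,z_k$ at consecutive steps. Renumber the steps so that the last of these is step $-1$. The layer of $z_i$ is then visited at the steps congruent to $i$ modulo $\ell$, and
\[
\tau(z_{i+1})-\tau(z_i)=\ell+1\quad(1\leq i\leq h),\qquad
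\tau(z_i)=i-k-1\quad(h<i\leq k).
\]

In the second part, request $z_0,\dots,z_{2\ell-2}$ at steps $0,\dots,2\ell-2$. At each later step, request the page absent from the cache of \LLRU if it lies in the current layer. Otherwise, repeat the request made $\ell$ steps earlier. The stage ends when \LLRU evicts $z_k$.

For $-\ell-2\leq t\leq\ell-2$, let $v_t$ be the page requested at step $t$. These are the distinct pages $z_{h+1},\dots,z_k,z_0,\dots,z_{\ell-2}$. The repeated requests copy only steps from $\ell-1$ on. So after step $2\ell-2$, a page with $\tau\leq\ell-2$ keeps its value of $\tau$ until it is evicted. Rule~\eqref{eq:rule} now gives the following chain of misses.
\begin{enumerate}
\item For $1\leq i\leq h$, the first miss on $z_{i-1}$ evicts $z_i$. Indeed, $o=\tau(z_i)$, and no other cached page has $\tau<o+\ell$. In particular, steps $0,\dots,2\ell-2$ are all misses.
\item At the miss on $z_h$, we have $o=-\ell-2$ and $u=-3$, so $v_{-3}$ is evicted. For $t=-3,-4,\dots,-\ell-1$, the miss on $v_t$ has $u=t$ and evicts $v_{t-1}$.
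\item At the miss on $v_{-\ell-2}$, we have $o=u=-2$, so $v_{-2}$ is evicted.
\item At the miss on $v_{-2}$, we have $o=-1$ and $u=\ell-2$, so $v_{\ell-2}$ is evicted. For $t=\ell-2,\dots,0$, the resulting miss on $v_t$ has $u=t$ and evicts $v_{t-1}$. The last page evicted is $v_{-1}=z_k$.
\end{enumerate}
Thus \LLRU misses once on each of $z_0,\dots,z_{k-1}$, and a second time on each of $z_0,\dots,z_{\ell-2}$. It pays $k+\ell-1$. The second part never requests $z_k$, so the offline algorithm pays $1$ by evicting $z_k$ at step $0$. Both algorithms end with the same cache, and the next stage can begin. \qed
\end{proof}

\begin{remark}
Suppose that the current layer counts as $0$ steps away. Then \eqref{eq:rule} selects the largest $\tau(p)<u$, unless $o=u$, in which case the oldest page is evicted. The upper bound is unchanged. For $\ell\geq3$, the same construction evicts $z_1,\dots,z_h$, then $v_{-4},\dots,v_{-\ell-2}$, then $v_{-3}$, and finally $v_{\ell-4},\dots,v_{-1}$. The ratio is therefore at least $k+\ell-4$, which still exceeds $k$ for $\ell\geq5$.
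\end{remark}

\section{Conclusion}

We determined the optimal deterministic ratio of layered paging for every cache size $k\geq r\ell+2$, and we showed that the formula $k-r\ell+1$ fails for every smaller cache once $\ell\geq3$ and $n\geq r+2$. We also found the limiting randomized ratio for $k\leq r\ell$ and the worst case of \LLRU. The last result concerns adversarial inputs, and it is compatible with the gains measured in~\cite{AMOS25}.

Two gaps remain for deterministic algorithms. For $k=r\ell+1$, we only know that the ratio lies between $7/3$ and $5/2$. For $k/(r\ell)\to\alpha<1$, we only know that it lies asymptotically between $1+\alpha$ and $2$. We have not evaluated \GLRU on MoE traces, and it would be useful to know whether one policy can combine its guarantee with the practical performance of \LLRU.

\end{document}
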